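# THE CONTINUITY REQUIRED BY THE BARZILAI–BORWEIN FACTOR IN SCHEMES FOR SPLIT FEASIBILITY WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent block-iterative scheme for the split feasibility problem with multiple output sets selects a solution by steepest-descent steps of size $t_k\mu_k$. Here $t_k\to0$, and $\mu_k$ is a Barzilai–Borwein quotient of a strongly monotone Lipschitz operator $F$. We determine how far Lipschitz continuity can be weakened, for non-increasing $t_k$ with $t_{k+1}/t_k\to1$. For $\nu$-Hölder operators that are Lipschitz at large distances, strong convergence to the intended solution holds on all consistent problems if and only if $\nu>1/2$ and $\sum t_k^{1/(2\nu-1)}=\infty$. For gradients, the condition is $\nu>1/3$ and $\sum t_k^{(1+\nu)/(3\nu-1)}=\infty$. Both results follow from an exact criterion for moduli of continuity $\omega$ such that $\omega(s)^2/s$, respectively $\omega(s)^3/s$, is non-decreasing. For gradients and $t_k=1/(k+1)$, the criterion is Osgood's condition. The counterexamples have at most two constraints, all linear. An application to $\ell^{1+\nu}$ penalties is given.

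*Keywords:* split feasibility, Landweber-type operator, hybrid steepest descent, Barzilai–Borwein step, modulus of continuity.

*Mathematics Subject Classification:* 47J25, 47H05, 47H09, 65K15.

## 1 Introduction

All Hilbert spaces below are real. The symbols $I$, $\mathrm{Fix}(T)$ and $P_M$ stand for the identity, the fixed point set of $T$ and the metric projection onto $M$. Given finite index sets $\mathcal N$ and $\mathcal M$, the split feasibility problem with multiple output sets asks for a point of

$$\Gamma=\{p\in\mathcal H_0:\ p\in\mathrm{Fix}(U_i)\ \forall i\in\mathcal N,\ \ A_jp\in\mathrm{Fix}(V_j)\ \forall j\in\mathcal M\},\tag{1}$$

where

- $A_j:\mathcal H_0\to\mathcal H_j$ is a non-zero bounded linear operator;
- $U_i$ and $V_j$ are demiclosed $\rho_0$-strongly quasi-nonexpansive operators on $\mathcal H_0$ and $\mathcal H_j$, with $\rho_0>0$;
- the problem is consistent, that is, $\Gamma\ne\emptyset$.

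The output constraints are treated by the extrapolated Landweber-type operators [6, 8]

$$\mathcal L_jx=x-\lambda A_j^*w,\qquad w=(I-V_j)A_jx,\qquad \frac1{\|A_j\|^2}\le\lambda\le\frac{\|w\|^2}{\|A_j^*w\|^2},\tag{2}$$

where $\lambda$ may depend on $x$, and $\mathcal L_jx=x$ if $w=0$. A continuous strongly monotone operator $F$ singles out the unique solution [11] of

$$p_*\in\Gamma:\quad\langle Fp_*,p-p_*\rangle\ge0\quad\forall p\in\Gamma.\tag{3}$$

For Lipschitz continuous $F$, Cegielski and Al-Musallam [6] solved (3) under regularity assumptions by combining (2) with Yamada's hybrid steepest-descent method [16]. Recently, Anh [1] proposed block-iterative schemes without those assumptions, in which the diminishing step $t_k$ is multiplied by

$$\mu_k=\frac{\langle Fx^k-Fx^{k-1},x^k-x^{k-1}\rangle}{\|Fx^k-Fx^{k-1}\|^2}.\tag{4}$$

The Lipschitz constant of $F$ appears nowhere in these schemes. This suggests a question: *does $F$ have to be Lipschitz continuous, and if not, exactly how much continuity is needed?*

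The number (4) is the short step of Barzilai and Borwein [3]; see [17] for its sharp worst-case rate on quadratics. Without damping, Barzilai–Borwein steps can be too long even for smooth strongly convex functions [4]. The factor $t_k$ removes that danger. Our question concerns the opposite one, that the steps become summable.

Other step rules are known to work under weaker assumptions. He, Liu and Gibali [10] used local estimates of the constants for operators that are Lipschitz on bounded sets. Fukushima [9] treated continuous operators by normalized steps, and Oikonomidis et al. [12] treated Hölder gradients by adaptive proximal gradient steps. To our knowledge, no convergence criterion for the steps $t_k\mu_k$ is known beyond the Lipschitz case.

We give such a criterion and prove that it is necessary and sufficient. Let $t_k$ decrease to zero with $t_{k+1}/t_k\to1$. In two main cases, the schemes converge to $p_*$ on all problems (1) exactly under the following conditions.

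| | strongly monotone $F$ | strongly monotone gradient $F$ |
|---|---|---|
| modulus $\max\{s^\nu,s\}$ | $\nu>\frac12$ and $\sum t_k^{1/(2\nu-1)}=\infty$ | $\nu>\frac13$ and $\sum t_k^{(1+\nu)/(3\nu-1)}=\infty$ |
| modulus $\omega$, $t_k=\frac1{k+1}$ | $\int_0^1\frac{s\,ds}{\omega(s)^2}=\infty$ | $\int_0^1\frac{ds}{\omega(s)}=\infty$ |

In the second row, $\omega(s)^2/s$ and $\omega(s)^3/s$, respectively, are assumed non-decreasing. These two integrals also appear in the uniqueness conditions of Watanabe and Yamada [15] for stochastic differential equations and of Osgood [13] for ordinary ones. Thus the convergence theorem of [1] extends beyond Lipschitz operators. However, for the sequence $t_k=1/(k+1)$ used in the experiments of [1], it extends to no Hölder class with $\nu<1$.

Section 2 contains definitions and auxiliary facts. Section 3 describes the schemes and proves the criterion. Section 4 shows that the threshold $1/3$ already occurs for a standard penalty function, on an open set of starting points.

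## 2 Preliminaries and useful lemmas

An operator $T$ on a Hilbert space is

- *$\rho$-strongly quasi-nonexpansive* if $\mathrm{Fix}(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2-\rho\|Tx-x\|^2$ for all $x$ and all $p\in\mathrm{Fix}(T)$;
- *demiclosed* if $x^k\rightharpoonup x$ and $Tx^k-x^k\to0$ imply $Tx=x$;
- *$\eta$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

By a *modulus* we mean a continuous, strictly increasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(s)/s$ is non-increasing, and $\omega(s)=s$ for $s\ge1$. A modulus is subadditive and satisfies

$$s\le\omega(s)\le1+s,\qquad\omega(\varepsilon s)\ge\varepsilon\omega(s)\quad(0\le\varepsilon\le1).$$

The Hölder moduli are $\omega_\nu(s)=\max\{s^\nu,s\}$, $0<\nu\le1$.

Let $\mathcal F_1(\omega)$ be the class of operators $F$ that, for some $\eta,L>0$, are $\eta$-strongly monotone and satisfy $\|Fx-Fy\|\le L\omega(\|x-y\|)$. Let $\mathcal F_2(\omega)$ be the class of gradients in $\mathcal F_1(\omega)$.

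For $s>0$, define $h(s)$ by $h(s)\,\omega(h(s))=s^2$, and put

$$m_1(s)=\frac{s^2}{\omega(s)^2},\qquad m_2(s)=\frac{s^2}{\omega(h(s))^2}=\frac{h(s)}{\omega(h(s))}.$$

Both functions are continuous, non-decreasing, and equal to $1$ on $[1,\infty)$. For $n\in\{1,2\}$ we use the hypothesis

**(H$_n$)** $\omega(s)^{n+1}/s$ is non-decreasing, and $t_k\in(0,1]$ is non-increasing with limit $0$.

Since $s/m_1(s)=\omega(s)^2/s$ and $s/m_2(s)=(\omega(h)^3/h)^{1/2}$ with $h=h(s)$, this hypothesis makes $s/m_n(s)$ non-decreasing. Put

$$a_n(t)=\sup\{s\in(0,1]:\ s\le t\,m_n(s)\},\qquad\sup\emptyset=0.$$

Then $s\le t\,m_n(s)$ for all $s\in(0,a_n(t)]$. Our criterion is

**(C$_n$)** $\ \sum_{k\ge0}a_n(ct_k)=\infty$ for every $c>0$.

**Lemma 2.1** *If $F\in\mathcal F_n(\omega)$, there is $c>0$ such that, for all $x\ne y$,*

$$c\,m_n(\|x-y\|)\le\frac{\langle Fx-Fy,x-y\rangle}{\|Fx-Fy\|^2}\le\frac1\eta.$$

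*Proof* Put $s=\|x-y\|$, $D=\|Fx-Fy\|$ and $b=\langle Fx-Fy,x-y\rangle$. From $\eta s^2\le b\le Ds$ and $D\le L\omega(s)$ we obtain the upper bound and the case $n=1$.

Let $F=\nabla f$. We use a known form of cocoercivity (cf. [2]). For $e=(Fy-Fx)/D$ and any $h>0$,

$$f(x)+\langle Fx,y-he-x\rangle\le f(y-he)\le f(y)-h\langle Fy,e\rangle+Lh\omega(h).$$

Adding the inequality with $x$ and $y$ exchanged gives $b\ge2h(D-L\omega(h))$.

If $D\le2L\omega(h(s))$, then $b/D^2\ge\eta\,m_2(s)/(4L^2)$. Otherwise, choose $h>h(s)$ with $D=2L\omega(h)$. Then $b\ge hD$, so $b/D^2\ge h/(2L\omega(h))\ge m_2(s)/(2L)$. ∎

**Lemma 2.2** *Suppose that (H$_n$) holds and (C$_n$) fails. Then there are $c_0\in(0,1]$ and a summable positive sequence $\{s_k\}$ with $s_0=1$ such that*

$$c_0t_km_n(s_k)\le s_k,\tag{5}$$

*$(k+8)^2s_k$ is non-decreasing, and $(k+8)^{1/2}s_k$ is non-increasing. In particular, $\frac34s_k\le s_{k+1}\le s_k$.*

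*Proof* Choose $c\in(0,1]$ with $\sum a_n(ct_k)<\infty$. The sequence $b_k=a_n(ct_k)+2^{-k}$ is non-increasing and summable, and $ct_km_n(b_k)\le b_k$. Put

$$s_k=\sup_{i\ge0}\ b_i\min\Big\{\Big(\frac{i+8}{k+8}\Big)^2,\Big(\frac{i+8}{k+8}\Big)^{1/2}\Big\}.$$

Each term of the supremum has both monotonicity properties, and hence so does $s_k$. Grouping the indices with $2^l\le i+8<2^{l+1}$ gives $\sum_ks_k\le6\sum_{l\ge3}2^lb_{2^l-8}$, which is finite by Cauchy condensation.

As $s_k\ge b_k$, we have $ct_km_n(s_k)\le s_k$. It remains to divide $c$ and all the $s_k$ by $s_0\ge1$. ∎

**Lemma 2.3** *Let $J$ be the rotation of $\mathbb R^2$ through a right angle. There is a bounded, Lipschitz continuous, monotone map $\Phi:\mathbb R^2\to\mathbb R^2$ with $\Phi(w)=Jw$ for $|w|\le8$.*

*Proof* Put $\chi(r)=\min\{1,(3-r)_+\}$, $b(r)=\min\{2,(r-1)_+\}$ and

$$\Phi_0(w)=\chi(|w|)Jw+3b(|w|)\,w/|w|.$$

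The symmetric part of the Jacobian of the first term vanishes outside the annulus $2\le|w|\le3$ and has norm at most $3/2$ inside it. The second term is the gradient of a convex function whose Hessian is at least $\frac32I$ in that annulus. So $\Phi_0$ is monotone, and we take $\Phi(w)=8\Phi_0(w/8)$. ∎

## 3 Main results

We begin with the method. Fix an integer $N\ge1$ and numbers $\theta,\xi\in(0,1/2]$.

**Block-iterative schemes:**

1. Choose $x^{-1}\ne x^0$ in $\mathcal H_0$.
2. At step $k$, form a product $S_k$ of at most $N$ factors. Each factor is a convex combination, with weights at least $\theta$, of one or more of the operators $U_i$ and $\mathcal L_j$. Each of these operators must occur in some factor.
3. Compute $\mu_k$ by (4), with $\mu_k=\mu_{k-1}$ if $x^k=x^{k-1}$. Choose $\xi_k\in[\xi,1-\xi]$ and set

$$x^{k+1}=(1-\xi_k)(I-t_k\mu_kF)x^k+\xi_kS_kx^k.\tag{6}$$

This covers the four variants in [1]. We omit the stopping test of [1], because it detects membership in $\Gamma$, whereas our target is $p_*$. Throughout, we write $\alpha_k=(1-\xi_k)t_k\mu_k$.

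The next lemma is known in substance [7, 8]. We include a proof for completeness.

**Lemma 3.1** *There is $\rho>0$ such that $\|S_kx-p\|^2\le\|x-p\|^2-\rho\|S_kx-x\|^2$ for all $k$, $x$ and $p\in\Gamma$. Moreover, if $z^l\rightharpoonup z$ and $S_{k_l}z^l-z^l\to0$, then $z\in\Gamma$.*

*Proof* Define the defect of $U_i$ at $y$ as $d=\|U_iy-y\|^2$, and the defect of $\mathcal L_j$ at $y$ as $d=\lambda\|w\|^2$, in the notation of (2). The assumption on $V_j$ gives $2\langle w,A_jy-A_jp\rangle\ge(1+\rho_0)\|w\|^2$. Hence an operator $T$ of either kind satisfies

$$\|Ty-p\|^2\le\|y-p\|^2-\rho_0d,\qquad\|Ty-y\|^2\le d.$$

Let $\Delta$ be the sum of all defects met in evaluating $S_kx$. By convexity, $\|S_kx-p\|^2\le\|x-p\|^2-\rho_0\theta\Delta$. Also, $S_kx$ and all intermediate points lie within $N\sqrt\Delta$ of $x$. This proves the first claim.

Under the assumptions of the second claim, $\Delta\to0$. So the intermediate points converge weakly to $z$, and the residuals $U_iy-y$ and $(I-V_j)A_jy$ at the points of evaluation tend to zero. Demiclosedness gives $z\in\Gamma$. ∎

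The following lemma adapts the usual analysis of diminishing steps (cf. [5, 9]). It shows that a run which misses $p_*$ must move by at least a fixed multiple of $\alpha_k$ at every late step.

**Lemma 3.2** *Let $F\in\mathcal F_1(\omega)$ for some modulus $\omega$, let $0<t_k\to0$, and let $\{x^k\}$ satisfy (6) with any bounded positive factors $\mu_k$. Then either $x^k\to p_*$, or $\sum\alpha_k<\infty$ and there is $c_1>0$ with $\|x^{k+1}-x^k\|\ge c_1\alpha_k$ for all large $k$.*

*Proof* Put $e_k=\|x^k-p_*\|$, $\delta_k=\|S_kx^k-x^k\|$ and $y^k=(1-\xi_k)x^k+\xi_kS_kx^k$. Then

$$x^{k+1}=y^k-\alpha_kFx^k,\qquad\|y^k-p_*\|^2\le e_k^2-\xi\rho\delta_k^2,\qquad\|Fx^k\|\le C(1+e_k).$$

Expanding the square and using strong monotonicity and Young's inequality, we get

$$e_{k+1}^2\le e_k^2-\tfrac12\xi\rho\delta_k^2-2\alpha_k\big(\eta e_k^2+\langle Fp_*,x^k-p_*\rangle\big)+C\alpha_k^2(1+e_k^2).\tag{7}$$

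As $\alpha_k\to0$, this gives $e_{k+1}^2\le(1-\eta\alpha_k)e_k^2+C\alpha_k$ for large $k$. So $\{x^k\}$ is bounded, and $e_{k+1}\le e_k+C\alpha_k$.

Fix $\varepsilon>0$. We claim that, for all large $k$,

$$e_k\ge\varepsilon\ \Longrightarrow\ e_{k+1}^2\le e_k^2-\eta\varepsilon^2\alpha_k.\tag{8}$$

Otherwise, by (7), along a subsequence we have

$$\frac{\xi\rho\delta_k^2}{2\alpha_k}+\eta\varepsilon^2+2\langle Fp_*,x^k-p_*\rangle\le C\alpha_k.$$

Then $\delta_k\to0$ along this subsequence. By Lemma 3.1 it has a weak cluster point $z\in\Gamma$, and $\langle Fp_*,z-p_*\rangle<0$. This contradicts (3).

Consequently $e_{k+1}\le\max\{e_k,2\varepsilon\}$ for large $k$. If $\liminf e_k=0$, it follows that $e_k\to0$. If $\liminf e_k>0$, then (8) applies to all large $k$ for some $\varepsilon>0$. It gives $\sum\alpha_k<\infty$ and $\|x^{k+1}-x^k\|\ge e_k-e_{k+1}\ge c_1\alpha_k$. ∎

We can now prove that the criterion is sufficient.

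**Theorem 3.1** *Let $n\in\{1,2\}$, and let (H$_n$) and (C$_n$) hold. For every problem (1) and every $F\in\mathcal F_n(\omega)$, each sequence generated by the schemes converges strongly to $p_*$.*

*Proof* Suppose not. By Lemma 3.2, the numbers $u_k=c_1\alpha_k$ are summable, and $\|x^{k+1}-x^k\|\ge u_k>0$ for large $k$. By Lemma 2.1, there is $c>0$ such that

$$u_{k+1}\ge2ct_{k+1}m_n(u_k)\quad\text{for all large }k.$$

The sequence $b_k=a_n(ct_k)$ is non-increasing and not summable, hence positive. There are two cases.

- If $u_k\le b_{k+1}$, then $ct_{k+1}m_n(u_k)\ge u_k$, so $u_{k+1}\ge2u_k$.
- If $u_k>b_{k+1}$, then $u_{k+1}\ge2ct_{k+1}m_n(b_{k+1})\ge2b_{k+1}>b_{k+2}$.

The first case cannot last forever, since $u_k\to0$. The second persists once it occurs. Therefore $\sum u_k=\infty$, a contradiction. ∎

We turn to necessity. In the first construction, the feasibility steps make the iterates zigzag between two subspaces. Along the zigzag $F$ acts as a fast rotation, which keeps $\mu_k$ small.

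**Theorem 3.2** *Suppose that (H$_1$) holds and (C$_1$) fails. Then there are closed subspaces $M_+,M_-$ of $\ell^2$, an operator $F\in\mathcal F_1(\omega)$ and starting points with the following property. For the output sets $M_\pm$, with $A_j=U_i=I$, the scheme with $\xi_k=1/2$ and*

$$S_k=P_{M_+}P_{M_-}\ (k\text{ even}),\qquad S_k=P_{M_-}P_{M_+}\ (k\text{ odd})$$

*converges strongly to a point different from $p_*$.*

*Proof* *Step 1: the problem.* Take $s_k$ from Lemma 2.2 and put $\Sigma=\sum s_k$. For $j\ge0$, let $k_j=8\cdot4^j-8$ and $r_j=s_{k_j}$. Then

$$r_0=1,\qquad r_j/16\le r_{j+1}\le r_j/2,\qquad\sum4^jr_j<\infty,\qquad\omega(r_j)\le\sqrt{r_j}.$$

The last inequality follows from (H$_1$).

Let $\varepsilon\le1/8$ be a small absolute constant, to be fixed in Step 4. Define $\vartheta_j\in(0,\pi/2)$ by $\sin^2\vartheta_j=\gamma_j:=\varepsilon4^{-j}$. Write the points of $\ell^2$ as $x=(a;(u_j,w_j)_{j\ge0})$, with $a,u_j\in\mathbb R$ and $w_j\in\mathbb R^2$. Set

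$$M_\pm=\{x:\ w_j=(\pm u_j\tan\vartheta_j,0)\ \forall j\},$$

$$Fx=\big(a-1;(u_j,w_j+G_j(w_j))_j\big),\qquad G_j(w)=L\omega(r_j)\Phi(w/r_j),$$

where $\Phi$ is given by Lemma 2.3 and $L$ is large. Then $\Gamma$ is the $a$-axis, $p_*=(1;0)$, and $F$ is $1$-strongly monotone. Below, constants $C$ do not depend on $L$ or on any index.

For $\|x-x'\|=s$ we have

$$\sum_j|G_j(w_j)-G_j(w_j')|^2\le CL^2\Big(\sum_{r_j\ge s}\frac{\omega(r_j)^2}{r_j^2}|w_j-w'_j|^2+\sum_{r_j<s}\omega(r_j)^2\Big)\le CL^2\omega(s)^2.$$

In the last sum we used $\omega(r_j)^2\le\omega(s)^2r_j/s$. Thus $F\in\mathcal F_1(\omega)$.

Put $\kappa=L^{-3/2}$, $B=\sup|\Phi|$, $\delta=B\kappa L$ and $\beta_j=\delta\omega(r_j)$. Take $L$ so large that $\delta\Sigma\le\varepsilon$. Since $4^{-j}\le\sqrt{r_j}$,

$$\kappa\Sigma\le\varepsilon,\qquad\beta_j\le\varepsilon\sqrt{r_j},\qquad\gamma_j\beta_j\Sigma\le\varepsilon r_j.\tag9$$

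Start from the point $x^0\in\ell^2$ with $a=0$, $u_j=r_j\cot\vartheta_j$ and $w_j=0$. Obtain $x^{-1}$ from it by changing $w_0$ to $(1,0)$. Then $\mu_0=1/(1+L^2)$, so $\alpha_0\le\kappa s_0$.

We prove by induction that $\alpha_k\le\kappa s_k$ for all $k$. Assume that this holds for all indices up to $k$.

*Step 2: bounds in one block.* Fix $j$ and omit it from the notation. Let $\zeta^i$ and $w^i$ be the values of $u\tan\vartheta$ and $w$ at step $i$, and let $y^i$ be the first coordinate of $w^i$. Computing the two projections in (6) gives

$$\begin{aligned}\zeta^{i+1}&=(\tfrac12-\alpha_i)\zeta^i+\tfrac12\hat\zeta^i,\qquad\hat\zeta^i=(1-2\gamma)\big((1-\gamma)\zeta^i-(-1)^i\gamma y^i\big),\\ w^{i+1}&=(\tfrac12-\alpha_i)w^i+\tfrac12(-1)^i(\hat\zeta^i,0)-\alpha_iG(w^i).\end{aligned}\tag{10}$$

Hence, for $i\le k$,

$$|\zeta^{i+1}|\le(1-\tfrac54\gamma)|\zeta^i|+\tfrac\gamma2|w^i|,\qquad|w^{i+1}|\le\tfrac9{16}|w^i|+\tfrac12|\zeta^i|+\beta s_i.$$

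Define $Z_0=r$ and $Z_{i+1}=(1-\gamma/2)Z_i+3\gamma\beta s_i$. Using $\gamma\le1/8$ and $s_{i+1}\ge\frac34s_i$, induction on $i$ gives

$$|\zeta^i|\le Z_i,\qquad|w^i|\le\tfrac32Z_i+6\beta s_i\qquad(i\le k+1).$$

By (9), $Z_i\le(1+3\varepsilon)r$. Taking $\varepsilon\le1/9$, we obtain

$$|\zeta^i|\le2r,\qquad|w^i|\le2r+6\beta s_i.\tag{11}$$

Explicitly, $Z_i=(1-\gamma/2)^ir+3\gamma\beta\sum_{q<i}(1-\gamma/2)^{i-1-q}s_q$. We use (9) for the terms with $q<i/2$, and $s_q\le4s_i$ for the others. This yields

$$|\zeta^i|+|w^i|\le C(re^{-\gamma i/4}+\beta s_i).\tag{12}$$

*Step 3: the numerator of $\mu_{k+1}$.* Choose $l$ with $k_l\le k<k_{l+1}$, so that $r_l/16\le s_k\le r_l$. In each block, the displacement under $S_k$ is at most the sum of the distances to the two lines, hence at most $2(|\zeta^k|+|w^k|)$. By (12),

$$\|S_kx^k-x^k\|^2\le C\sum_j\big(r_j^2e^{-\gamma_jk/2}+\beta_j^2s_k^2\big)\le Cs_k^2.$$

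Here, for $j<l$, we used $r_j\le16^{l-j}r_l$ and $\gamma_jk\ge\varepsilon4^{l-j}$. By (11), $\|Fx^k\|\le CL$, and so $\alpha_k\|Fx^k\|\le Cs_k$. Therefore

$$\|x^{k+1}-x^k\|\le Cs_k.\tag{13}$$

Let $E_j=\langle G_j(w_j^{k+1})-G_j(w_j^k),w_j^{k+1}-w_j^k\rangle$. If $\beta_js_k\le r_j$, then by (11) both points lie in the disc $|w|\le8r_j$. There $G_j$ is linear and skew-symmetric, so $E_j=0$.

If $\beta_js_k>r_j$, then $r_j<\delta^2s_k^2$ and $|w_j^{k+1}-w_j^k|\le16\beta_js_k$. Hence $E_j\le CL\delta r_js_k$. The sum over these $j$ is at most $CL\delta^3s_k^3\le Cs_k^2$. Together with (13), this gives

$$\langle Fx^{k+1}-Fx^k,x^{k+1}-x^k\rangle\le Cs_k^2.\tag{14}$$

*Step 4: the denominator.* Consider the block $j=l$, where $\gamma k\le32\varepsilon$. In this step, $O(\varepsilon)$ involves only absolute constants. By (10),

$$|\zeta^{i+1}-\zeta^i|\le(\alpha_i+\tfrac32\gamma)|\zeta^i|+\tfrac\gamma2|w^i|.$$

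Summing and using (9) and (11), we get $\zeta^i=r+O(\varepsilon)r$ for $i\le k$.

For non-negative $i\in\{k-1,k\}$ we also have $\beta s_i\le2\varepsilon r$. Hence

$$|y^i|\le2r+O(\varepsilon)r,\qquad y^{i+1}=\tfrac12y^i+\tfrac12(-1)^ir+O(\varepsilon)r.$$

The case $i=k-1$ gives $(-1)^ky^k\le r/2+O(\varepsilon)r$, which is also true for $k=0$. The case $i=k$ then gives

$$(-1)^k(y^{k+1}-y^k)\ge r/4-O(\varepsilon)r\ge r/8,$$

once $\varepsilon$ is fixed small enough.

Both $w^k$ and $w^{k+1}$ lie in the disc where $G=L\omega(r)r^{-1}J$. Consequently,

$$\|Fx^{k+1}-Fx^k\|\ge L\omega(r_l)/8\ge L\omega(s_k)/8.\tag{15}$$

By (14), (15) and (5),

$$\alpha_{k+1}\le CL^{-2}t_km_1(s_k)\le CL^{-2}s_{k+1}\le\kappa s_{k+1}$$

for all $L$ beyond a bound independent of $k$. This closes the induction.

By (13), the sequence $\{x^k\}$ converges strongly. Its first coordinate satisfies $a^0=0$ and $a^{k+1}=a^k+\alpha_k(1-a^k)$. So $a^k\le\kappa\Sigma\le\varepsilon$, and the limit is not $p_*$. ∎

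For gradients, the criterion is necessary already in the plane and without constraints.

**Theorem 3.3** *Suppose that (H$_2$) holds, $t_{k+1}/t_k\to1$, and (C$_2$) fails. Then there are a function $f$ on $\mathbb R^2$ with $\nabla f\in\mathcal F_2(\omega)$ and starting points for which*

$$x^{k+1}=x^k-\tfrac12t_k\mu_k\nabla f(x^k)$$

*converges to a point that does not minimize $f$. This iteration is (6) with $S_k=I$ and $\xi_k=1/2$.*

*Proof* We prescribe an orbit with its gradients and then interpolate.

*Step 1: the parameters.* Take $s_k$ from Lemma 2.2 and replace it by $\min\{s_k,t_k\}$. The new sequence is non-increasing and summable, and it still satisfies (5). Put $s_{-1}=s_0$ and $\alpha_k=\kappa s_k$, where $0<\kappa\le2^{-10}$ is so small that $\sum_{k\ge-1}\alpha_k\le2^{-7}$. The ratios $r_k=\alpha_{k+1}/\alpha_k$ satisfy $r_{-1}=1$ and

$$\min\{3/4,t_{k+1}/t_k\}\le r_k\le1\qquad(k\ge0).$$

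Fix $k_0\geq0$ such that $t_{k_0}\le2^{-10}$ and $t_{k+1}\ge\frac34t_k$ for $k\ge k_0$. Put $D_k=\sqrt{\alpha_kt_k}$ for $k\ge k_0$, and $D_k=D_{k_0}$ for $k<k_0$. This sequence is non-increasing. With $h_k=h(s_k)$, using (5) for the second inequality, we have

$$D_k^2\le2^{-10}\alpha_k,\qquad D_k\le c_0^{-1/2}\omega(h_k).\tag{16}$$

Let $b_k=0$ for $k\le k_0$ and $b_k=(-1)^kD_k$ for $k>k_0$. Put $d_k=|b_k|+|b_{k+1}|$.

*Step 2: the orbit.* For $k\ge-1$, we look for gradients $P_k=(-g_k,b_k)$ and set $x^{k+1}=x^k-\alpha_kP_k$. With $\beta_k=g_k-g_{k+1}$, the required relation $\frac12t_{k+1}\mu_{k+1}=\alpha_{k+1}$ reads

$$r_k(\beta_k^2+d_k^2)=\tfrac12t_{k+1}(g_k\beta_k+|b_k|d_k).\tag{17}$$

For $k<k_0$ we have $d_k=0$, and we take $\beta_k=t_{k+1}g_k/(2r_k)\le\frac23g_k$. Choose $g_{-1}>0$ so that $g_{k_0}=1$.

Now let $k\ge k_0$ and $g_k\in[\frac12,1]$. Since $\frac14\alpha_kt_k\le d_k^2\le4\alpha_kt_k$, equation (17) has the form

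$$r_k\beta_k^2-e\beta_k+c=0,\qquad e\in[t_k/8,t_k/2],\quad c\in[\alpha_kt_k/16,4\alpha_kt_k].$$

As $\alpha_k\le2^{-10}t_k$, we have $4r_kc\le e^2$. Take the smaller root, which lies in $[c/e,2c/e]\subset[\alpha_k/8,64\alpha_k]$. Then $g_{k+1}\ge1-64\sum\alpha_i\ge\frac12$, so the construction continues indefinitely.

Write $x^k=(X_k,Y_k)$. This sequence converges, and after a translation we may assume that $Y_k\to0$. Then $|Y_k|\le D_k$.

The numbers $X_k$ increase. The slopes $\beta_k/(X_{k+1}-X_k)$ lie in $[1/8,128]$ for $k\ge k_0$ and are at least $2^9$ for $k<k_0$. Piecewise linear interpolation therefore gives a $\frac18$-strongly convex function $\varphi$ on $\mathbb R$ such that $\varphi'$ is Lipschitz continuous and $\varphi'(X_k)=-g_k$.

*Step 3: interpolation.* Put $u_k=X_k/16$ and $v_k=b_k-Y_k/16$, so that $|v_k|\le2D_k$. It suffices to find a convex function $\psi$ whose gradient has modulus $O(\omega)$ and satisfies $\nabla\psi(x^k)=(u_k,v_k)$. Indeed, the function

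$$f(X,Y)=\varphi(X)-X^2/32+Y^2/32+\psi(X,Y)$$

then satisfies $\nabla f\in\mathcal F_2(\omega)$ and $\nabla f(x^k)=P_k$. Since $\|P_k\|\ge1/2$, the limit of $\{x^k\}$ is not its minimizer.

We construct $\psi$ by conjugation, a standard device in convex interpolation (cf. [2, 14]). For large $L$, let $\Psi'(v)=\operatorname{sign}(v)\,\omega^{-1}(|v|/L)$ and $z_k=Y_k-\Psi'(v_k)$. We claim that

$$|v_i|\,|z_i-z_j|\le(X_i-X_j)^2/64=4(u_i-u_j)^2.\tag{18}$$

Let $i\ne j$ and $l=\min\{i,j\}$. Since $g_k\ge1/2$, we have $\alpha_l\le2|X_i-X_j|$ and $|Y_i-Y_j|\le2D_l|X_i-X_j|$. By (16),

$$|v_i|\,|Y_i-Y_j|\le4D_l^2|X_i-X_j|\le(X_i-X_j)^2/128.$$

Next, put $\varepsilon=2/(L\sqrt{c_0})\le1$. For $k\ge l$, (16) gives $|v_k|/L\le\varepsilon\omega(h_l)\le\omega(\varepsilon h_l)$, so $|\Psi'(v_k)|\le\varepsilon h_l$. Hence

$$|v_i|\,|\Psi'(v_i)-\Psi'(v_j)|\le\frac{4\varepsilon s_l^2}{\sqrt{c_0}}\le\frac{16\varepsilon}{\kappa^2\sqrt{c_0}}(X_i-X_j)^2.$$

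For large $L$, these two estimates prove (18).

Define

$$\Theta(u,v)=4u^2+\Psi(v)+\sup_j\{8u_ju-4u_j^2+z_jv\}.$$

This function is finite, strictly convex and superlinear. So its conjugate $\psi=\Theta^*$ is finite and differentiable. By (18), the supremum at $(u_i,v_i)$ is attained for $j=i$. Thus

$$x^i=(16u_i,\Psi'(v_i)+z_i)\in\partial\Theta(u_i,v_i),$$

which means that $\nabla\psi(x^i)=(u_i,v_i)$.

Finally, let $(u,v)$ and $(u',v')$ be values of $\nabla\psi$ at two points a distance $s$ apart, and let $D$ be the distance between these values. Monotonicity of the subdifferential of the supremum and subadditivity of $\omega$ give

$$Ds\ge8(u-u')^2+|v-v'|\,\omega^{-1}\big(|v-v'|/(2L)\big).$$

One of $|u-u'|$ and $|v-v'|$ is at least $D/2$. Hence $D\le s/2$ or $D\le4L\omega(2s)\le8L\omega(s)$. ∎

Let us say that the schemes *solve* a class of operators if they converge strongly to $p_*$ for every $F$ in the class, every problem (1), all starting points and all admissible $S_k$ and $\xi_k$.

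**Corollary 3.1** *Let $t_k\in(0,1]$ be non-increasing, with $t_k\to0$ and $t_{k+1}/t_k\to1$, and let $0<\nu\le1$.*

*(i) The schemes solve $\mathcal F_1(\omega_\nu)$ if and only if $\nu>1/2$ and $\sum t_k^{1/(2\nu-1)}=\infty$.*

*(ii) They solve $\mathcal F_2(\omega_\nu)$ if and only if $\nu>1/3$ and $\sum t_k^{(1+\nu)/(3\nu-1)}=\infty$.*

*Proof* On $(0,1]$ we have $m_1(s)=s^{2-2\nu}$ and $m_2(s)=s^{2(1-\nu)/(1+\nu)}$. Let $t<1$. For $\nu>1/(n+1)$ we obtain $a_1(t)=t^{1/(2\nu-1)}$ and $a_2(t)=t^{(1+\nu)/(3\nu-1)}$, respectively. For $\nu=1/(n+1)$ we obtain $a_n(t)=0$. Theorems 3.1–3.3 settle these cases. Decreasing $\nu$ further only enlarges the class. ∎

**Corollary 3.2** *Let $t_k=1/(k+1)$, and let (H$_n$) hold. The schemes solve $\mathcal F_n(\omega)$ if and only if*

$$\int_0^1\frac{s\,ds}{\omega(s)^2}=\infty\quad(n=1),\qquad\int_0^1\frac{ds}{\omega(s)}=\infty\quad(n=2).$$

*Proof* Counting, for each $s$, the indices $k$ with $s\le ct_km_n(s)$ gives

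$$\sum_ka_n(ct_k)=\int_0^1\lfloor c\,m_n(s)/s\rfloor\,ds.$$

So (C$_n$) means that $\int_0^1m_n(s)\,ds/s=\infty$. This is the assertion for $n=1$.

For $n=2$, substitute $h=h(s)$. We have $2\log s=\log h+\log\omega(h)$, and the increments of $\log\omega(h)$ lie between zero and those of $\log h$. Hence the integral is comparable to $\int_0^1dh/\omega(h)$. ∎

For example, if such a modulus behaves like $s\log^\beta(1/s)$ near zero, the conditions are $\beta\le1/2$ for $n=1$ and $\beta\le1$ for $n=2$.

**Remarks**

1. The failures above are caused by the factor (4). Suppose that it is replaced by a constant $\mu>0$, or by $\max\{\mu_k,\mu\}$. Then Lemma 3.2 gives strong convergence for every modulus whenever $t_k\to0$ and $\sum t_k=\infty$.

2. Let $\Delta x=x^k-x^{k-1}$, $\Delta F=Fx^k-Fx^{k-1}$ and $s=\|\Delta x\|$. The quotient $\|\Delta x\|/\|\Delta F\|$ and the long Barzilai–Borwein quotient $\|\Delta x\|^2/\langle\Delta F,\Delta x\rangle$ both lie in $[s/(L\omega(s)),1/\eta]$. With either in place of (4), the proof of Theorem 3.1 applies with $s/\omega(s)$ in place of $m_n(s)$. So these variants solve $\mathcal F_1(\omega_\nu)$ for any $\nu\in(0,1]$, provided that $t_k$ decreases to zero and $\sum t_k^{1/\nu}=\infty$.

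3. Theorem 3.2 uses infinitely many dimensions and two subspaces whose angles accumulate at zero. We have not determined whether (C$_1$) can be weakened for non-gradient operators in finite dimensions or without constraints.

## 4 An application to $\ell^{1+\nu}$ penalties

Let $\mathcal H_0=\mathbb R^d$ and $0<\nu<1$. Consider the selection of the solution of (1) that minimizes

$$f(x)=\frac12\|x\|^2+\frac1{1+\nu}\sum_{i=1}^d|x_i|^{1+\nu}.$$

Here $F=\nabla f\in\mathcal F_2(\omega_\nu)$. If $\nu>1/3$, Corollary 3.1 gives convergence on every consistent problem with

$$t_k=(k+1)^{-\gamma},\qquad0<\gamma\le\frac{3\nu-1}{1+\nu}.$$

For $\nu\le1/3$, this same function defeats the scheme on an open set of starting points.

**Proposition 4.1** *Let $d=2$, $0<\nu\le1/3$, $\xi_k=1/2$ and $0<t_k\le\nu^2/32$. Write $x=(a,y)$. Suppose that there is no constraint, so that $S_k=I$, or the single constraint $y=0$, with $S_k(a,y)=(a,0)$. If $x^0=(a_0,y_0)$ satisfies $0<|a_0|\le1$ and $0<y_0\le1$, and $x^{-1}$ is close enough to $(a_0,2y_0)$, then $\{x^k\}$ converges to a point different from $p_*=0$.*

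*Proof* For $y>0$ we have $F(a,y)=(a,g(y))$, where $g(y)=y+y^\nu$ is concave. The iteration is

$$a_{k+1}=(1-\alpha_k)a_k,\qquad y_{k+1}=\lambda y_k-\alpha_kg(y_k),$$

with $\lambda=1$ or $\lambda=1/2$, respectively, and $0<\alpha_k<1$. We show by induction that

$$0<y_k\le1,\qquad\mu_k\le8\nu^{-2}y_k^{1-\nu}.$$

For $x^{-1}=(a_0,2y_0)$ we have $\mu_0\le(2y_0)^{1-\nu}/\nu$. So the bound on $\mu_0$ is strict, and it persists for nearby starting points.

Assume both statements for $k$. Then $\alpha_kg(y_k)\le y_k/4$, so $y_k/4\le y_{k+1}<y_k$. The increments satisfy $|\Delta a|\le\alpha_k$ and $|\Delta y|\ge\alpha_ky_k^\nu$. The slope $q$ of $g$ between $y_{k+1}$ and $y_k$ is at least $\nu y_k^{\nu-1}$. Therefore

$$\mu_{k+1}=\frac{(\Delta a)^2+q(\Delta y)^2}{(\Delta a)^2+q^2(\Delta y)^2}\le\frac{y_k^{2-4\nu}}{\nu^2}+\frac{y_k^{1-\nu}}\nu\le\frac{2y_k^{1-\nu}}{\nu^2}\le\frac{8y_{k+1}^{1-\nu}}{\nu^2}.$$

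Here we used $2-4\nu\ge1-\nu$, which is the condition $\nu\le1/3$. This completes the induction.

It follows that

$$\sum_k\alpha_k\le\sum_k\frac{y_k-y_{k+1}}{y_k^\nu}\le\int_0^1y^{-\nu}\,dy<\infty.$$

Hence $a_k\to a_0\prod_k(1-\alpha_k)\ne0$, while $\{y_k\}$ converges by monotonicity. ∎

## 5 Conclusion

Under the monotonicity assumptions (H$_n$), we proved that (C$_n$) is the exact condition for the block-iterative schemes with the factor (4) to solve the class $\mathcal F_n(\omega)$. For gradients, the proof of necessity also uses $t_{k+1}/t_k\to1$. The critical Hölder exponents are $1/2$ for strongly monotone operators and $1/3$ for gradients. At or below them, no such sequence $t_k$ guarantees convergence. Bounding the factor away from zero removes this restriction.
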